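\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dee}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dH}{d_{\mathrm{Hell}}}

\begin{document}

\title[Well-Posedness of Level Set Inversion]{A Short Proof of Well-Posedness for Hierarchical Bayesian Level Set Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian level set inversion recovers interfaces by thresholding a random field. Dunlop, Iglesias and Stuart proved that its hierarchical form is well-posed: the posterior exists and is locally Lipschitz in the data. Their proof shows that the discontinuities of thresholding have prior probability zero, and then appeals to a general stability theorem. This paper gives a short, self-contained proof which needs neither step. Measurability comes from one application of Tonelli's theorem, and stability from integrating one pointwise inequality. The argument holds for every prior, and it yields a global Lipschitz bound in the Hellinger distance with the best possible constant.
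\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

Level set functions have served to describe moving interfaces since the work of Osher and Sethian \cite{OS}, and unknown ones since the work of Santosa \cite{Santosa}. A piecewise constant field is represented by thresholding a continuous function, so that its topology need not be fixed in advance. The price is that the thresholding map is discontinuous.

When the data are noisy it is natural to adopt the Bayesian approach, for which a well-posedness theory on function space is developed in \cite{Stuart,DS}. Iglesias, Lu and Stuart \cite{ILS} brought level set inversion within this theory by showing that thresholding is continuous almost surely under suitable Gaussian priors. Dunlop, Iglesias and Stuart \cite{DIS} then made the length scale of the prior an unknown, on which the thresholds also depend. They established well-posedness of the resulting hierarchical posterior by the same method \cite[Theorem 2.4]{DIS}. The method remains in use; see \cite{YPZW} for a recent application to the wave equation.

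\subsection{Key Contributions of the Paper}

The contribution of this paper is a simpler proof of \cite[Theorem 2.4]{DIS}. It rests on two observations:
\begin{itemize}
\item almost sure continuity is used only to obtain measurability, and measurability can be seen directly, without reference to the prior or to the size of the level sets;
\item the Hellinger distance between two posteriors depends only on the angle between the square roots of their likelihoods, and this angle can be bounded without estimating any normalization constant.
\end{itemize}
The proof uses only elementary measure theory. The tools are classical, and their sources are given in subsection \ref{ssec:rel}. The shorter argument also proves more: the prior is arbitrary, and the Hellinger bound is global and sharp.

\subsection{Structure of the Paper}

Section \ref{sec:P} sets up the model, states the theorem and compares the proof with earlier ones. Section \ref{sec:C} draws conclusions. The whole proof is in subsection \ref{ssec:proof} of the Appendix. Subsection \ref{ssec:ex} contains two examples which show the limits of the statement and play no part in the proof.

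\section{Construction of the Posterior}
\label{sec:P}

Subsections \ref{ssec:prior} and \ref{ssec:like} recall the prior and likelihood of \cite{DIS}. Subsection \ref{ssec:post} states the well-posedness theorem, and subsection \ref{ssec:rel} discusses related arguments.

\subsection{Prior}
\label{ssec:prior}

Let $D$ be the closure of a bounded domain in $\R^d$, or the torus $\mathbb{T}^d$, and let $X=C(D)$ with the supremum norm. The unknown is a pair $(u,\tau)\in U:=X\times(0,\infty)$, made up of a level set function and an inverse length scale. Fix $\alpha>d/2$. The prior in \cite{DIS} is
\begin{equation}
\label{eq:prior}
\mu_0(\dee u,\dee\tau)=\mu_0^\tau(\dee u)\,\pi_0(\dee\tau),\qquad
\mu_0^\tau=N\big(0,(\tau^2I-\Delta)^{-\alpha}\big).
\end{equation}
Here $\pi_0$ is a probability measure on $(0,\infty)$. The Laplacian carries, for example, Dirichlet conditions, or periodic or Neumann conditions on functions of mean zero.

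The form \eqref{eq:prior} will not matter in the proof, and $\mu_0$ may be any Borel probability measure on $U$. A function on $U$ is called \emph{measurable} if it is so for the $\mu_0$-completion of the Borel $\sigma$-algebra.

\subsection{Likelihood}
\label{ssec:like}

Fix levels $-\infty=c_0<c_1<\dots<c_n=\infty$ and values $\kappa_1,\dots,\kappa_n\in\R$. Let $h:\R\to\R$ be the step function with $h(s)=\kappa_i$ for $c_{i-1}\le s<c_i$. For $1\le p\le\infty$, the level set map $F:U\to L^p(D)$ is
\begin{equation}
\label{eq:F}
F(u,\tau)(x)=h\big(\tau^{\alpha-d/2}u(x)\big).
\end{equation}
This is the map of \cite{DIS}, which thresholds $u$ at the levels $\tau^{d/2-\alpha}c_i$.

Given a forward operator $S:L^p(D)\to\R^J$, put $\G=S\circ F$. The data are
\begin{equation}
\label{eq:data}
y=\G(u,\tau)+\eta,
\end{equation}
where $(u,\tau)\sim\mu_0$ and $\eta\sim N(0,\Gamma)$ are independent, and $\Gamma$ is positive definite. Write $\langle y,y'\rangle_\Gamma=y^\top\Gamma^{-1}y'$, with norm $|\cdot|_\Gamma$, and define the potential
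\[
\Phi(u,\tau;y)=\tfrac12|y-\G(u,\tau)|_\Gamma^2 .
\]
The hypotheses on $S$ are those of \cite{DIS}.

\begin{assumptions}
\label{ass}
The restriction of $S$ to $\mathrm{Im}(F)$ is
\begin{enumerate}[(i)]
\item continuous for the norm of $L^p(D)$;
\item bounded on sets which are bounded in $L^\infty(D)$.
\end{enumerate}
\end{assumptions}

Since $|h|\le\max_i|\kappa_i|$, part (ii) gives
\[
M:=\sup_{(u,\tau)\in U}|\G(u,\tau)|_\Gamma<\infty .
\]

\subsection{Posterior}
\label{ssec:post}

For probability measures $\mu,\mu'$ with $\mu_0$-densities $\rho,\rho'$, the Hellinger distance is given by
\begin{equation}
\label{eq:hell}
\dH(\mu,\mu')^2=\frac12\int_U\big(\sqrt\rho-\sqrt{\rho'}\big)^2\,\dee\mu_0
=1-\int_U\sqrt{\rho\rho'}\,\dee\mu_0 .
\end{equation}
The proof of the next theorem is given in the Appendix.

\begin{theorem}
\label{t:main}
Let $\mu_0$ be a Borel probability measure on $U$, and suppose that $S$ satisfies Assumptions \ref{ass}. If $p<\infty$, then $\G$ is Borel. For any $p\in[1,\infty]$, whenever $\G$ is measurable, the following hold.
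\begin{enumerate}[(i)]
\item For every $y\in\R^J$ we have $Z(y):=\int_U e^{-\Phi(\cdot\,;y)}\,\dee\mu_0\in(0,1]$. The measures $\mu^y$ defined by
\[
\frac{\dee\mu^y}{\dee\mu_0}(u,\tau)=\frac{1}{Z(y)}\exp\big(-\Phi(u,\tau;y)\big)
\]
form a regular conditional distribution of $(u,\tau)$ given $y$.
\item For all $y,y'\in\R^J$,
\[
\dH(\mu^y,\mu^{y'})\le\frac{M}{\sqrt8}\,|y-y'|_\Gamma .
\]
\item If $E$ is a separable Banach space, $f\in L^2_{\mu_0}(U;E)$ and $|y|_\Gamma,|y'|_\Gamma\le r$, then
\[
\big\|\mathbb{E}^{\mu^y}f-\mathbb{E}^{\mu^{y'}}f\big\|_E
\le M e^{(r+M)^2/4}\,\|f\|_{L^2_{\mu_0}}\,|y-y'|_\Gamma .
\]
\end{enumerate}
\end{theorem}

Taking the prior \eqref{eq:prior}, and noting that $|\cdot|_\Gamma\le\|\Gamma^{-1/2}\|\,|\cdot|$, we recover every assertion of \cite[Theorem 2.4]{DIS}.

\begin{remark}
\label{rem}
\begin{enumerate}[(a)]
\item The setting of \cite{DIS} allows $p=\infty$, although the continuity argument there is for $p<\infty$. When $p=\infty$ the set $\mathrm{Im}(F)$ is discrete, so Assumptions \ref{ass}(i) is vacuous, and $\G$ can fail to be measurable; see subsection \ref{ssec:ex}. The formula for the posterior then has no meaning. Indeed, the values of $\Phi$ at $J+1$ affinely independent points $y$ determine $\G$ by an affine formula, so measurability of $\Phi(\cdot\,;y)$ for almost every $y$ forces that of $\G$. Theorem \ref{t:main} thus covers every case in which the original statement makes sense.
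\item Parts (i)--(iii) use only that $\G$ is bounded and measurable. They therefore apply to point observations $\G(u,\tau)=(F(u,\tau)(q_j))_{j=1}^J$, for which both properties are evident from \eqref{eq:F}. This case is treated by a separate continuity argument in \cite[Proposition A.2]{DIS}.
\item The constant $1/\sqrt8$ cannot be lowered, even for the prior \eqref{eq:prior}; see subsection \ref{ssec:ex}.
\end{enumerate}
\end{remark}

\subsection{Relation to Earlier Proofs}
\label{ssec:rel}

The proof in \cite{DIS}, together with the parts of \cite{ILS} on which it relies, has five steps:
\begin{enumerate}[(1)]
\item $F$ is continuous wherever the level sets are Lebesgue null;
\item the level sets are almost surely null under the Gaussian priors;
\item almost sure continuity implies measurability on the completed space;
\item an abstract form of Bayes' theorem identifies the posterior;
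\item the stability theory of \cite{Stuart,DS} gives the Lipschitz bounds.
\end{enumerate}
In that theory the Hellinger distance is split into two terms, whose control requires a bound on the difference of the likelihoods, a bound on $|Z(y)-Z(y')|$ and a lower bound on $Z$. Below, steps (1)--(3) are replaced by Proposition \ref{p:borel}, step (4) is written out in one line, and the Hellinger estimate in step (5) is replaced by inequality \eqref{eq:key}.

The later general theories also work with measurable forward maps, but take measurability as a hypothesis. Latz \cite{Latz} obtains existence of the posterior and its continuity in the data. Sprungk \cite[Theorem 5]{Sprungk} obtains a local Lipschitz bound by the two-term splitting, and Cvetkovi\'c and Lie \cite{CL} study how such bounds depend on $Z$. These results allow unbounded forward maps, whereas the argument here exploits the bound on $\G$ that thresholding provides.

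The ingredients of that argument are not new. Proposition \ref{p:borel} is the standard proof that a jointly measurable random field with paths in $L^p$ is an $L^p$-valued random variable. The verification of Bayes' formula is the usual one. Inequality \eqref{eq:key} is the reverse Cauchy--Schwarz inequality of Cassels \cite{Watson}, proved in the manner of Diaz and Metcalf \cite{DM}. Bounded likelihood ratios were used to establish robustness of posteriors by Dimitrakakis et al.\ \cite{Dim}, and Cohen and Fausti \cite{CF} bound the total variation distance in terms of such ratios. What is offered here is the observation that these tools suffice for the whole theorem.

\section{Conclusions}
\label{sec:C}

Hierarchical Bayesian level set inversion is well-posed because its forward map is bounded and measurable. Neither Gaussianity of the prior nor the geometry of the level sets enters. The equivalence of the measures $\mu_0^\tau$, on which the sampling algorithm of \cite{DIS} depends, is not used either.

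Of the step function $h$, the proof uses only that it is bounded and Borel. It therefore carries over to vector-valued level set functions thresholded by any finite Borel partition. Almost sure continuity remains useful for other questions, such as convergence of the posterior when the level set function is discretized.

\appendix
\section{Appendix}

\subsection{Proof of the Theorem}
\label{ssec:proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The first assertion is Proposition \ref{p:borel} below. Suppose now that $\G$ is measurable. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2_{\mu_0}(U;\R)$.

(i) The function $e^{-\Phi}$ is jointly measurable in $(u,\tau)$ and $y$, with values in $(0,1]$. Hence $Z(y)\in(0,1]$, and $y\mapsto\mu^y$ is a probability kernel. Put $\gamma=\det(2\pi\Gamma)^{-1/2}$. For measurable $A\subseteq U$ and Borel $B\subseteq\R^J$, \eqref{eq:data} and Tonelli's theorem give
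\[
\mathbb{P}\big((u,\tau)\in A,\ y\in B\big)
=\int_B\int_A\gamma e^{-\Phi(\cdot\,;y)}\,\dee\mu_0\,\dee y
=\int_B\mu^y(A)\,\gamma Z(y)\,\dee y .
\]
The case $A=U$ shows that $\gamma Z(y)\,\dee y$ is the law of $y$. The display is therefore the defining property of the conditional distribution.

(ii) Since $-\Phi=\langle y,\G\rangle_\Gamma-\frac12|\G|_\Gamma^2-\frac12|y|_\Gamma^2$, the densities $\rho,\rho'$ of $\mu^y,\mu^{y'}$ satisfy $\sqrt\rho=a/\|a\|$ and $\sqrt{\rho'}=b/\|b\|$, where
\[
a=\exp\big(\tfrac12\langle y,\G\rangle_\Gamma-\tfrac14|\G|_\Gamma^2\big),\qquad
b=\exp\big(\tfrac12\langle y',\G\rangle_\Gamma-\tfrac14|\G|_\Gamma^2\big).
\]
Put $t=\frac12M|y-y'|_\Gamma$. Then $e^{-t}\le a/b\le e^t$, so that $a^2+b^2=(a/b+b/a)\,ab\le2ab\cosh t$ at every point of $U$. Integrating,
\begin{equation}
\label{eq:key}
2\|a\|\,\|b\|\le\|a\|^2+\|b\|^2\le2\langle a,b\rangle\cosh t .
\end{equation}
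By \eqref{eq:hell}, and because $1/\cosh t\ge e^{-t^2/2}\ge1-t^2/2$,
\[
\dH(\mu^y,\mu^{y'})^2=1-\frac{\langle a,b\rangle}{\|a\|\,\|b\|}
\le1-\frac1{\cosh t}\le\frac{t^2}{2}=\frac{M^2}{8}|y-y'|_\Gamma^2 .
\]

(iii) For both data sets $0\le\Phi\le(r+M)^2/2$, so $\sqrt\rho$ and $\sqrt{\rho'}$ are at most $K:=e^{(r+M)^2/4}$. Thus $|\rho-\rho'|\le2K|\sqrt\rho-\sqrt{\rho'}|$, and the Cauchy--Schwarz inequality gives
\[
\Big\|\int_U f\,(\rho-\rho')\,\dee\mu_0\Big\|_E
\le\sqrt8\,K\,\|f\|_{L^2_{\mu_0}}\,\dH(\mu^y,\mu^{y'}).
\]
Now apply (ii).
\end{proof}

\begin{proposition}
\label{p:borel}
Let $p<\infty$. Then $F:U\to L^p(D)$ is Borel, and under Assumptions \ref{ass}(i) so is $\G$.
\end{proposition}

\begin{proof}
The function $(u,\tau,x)\mapsto\tau^{\alpha-d/2}u(x)$ is continuous on a product of separable metric spaces, and hence measurable for the product of their Borel $\sigma$-algebras. As $h$ is Borel, Tonelli's theorem shows that
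\[
(u,\tau)\mapsto\|F(u,\tau)-z\|_{L^p}^p=\int_D\big|h(\tau^{\alpha-d/2}u(x))-z(x)\big|^p\,\dee x
\]
is Borel for each $z\in L^p(D)$. So the preimage under $F$ of every open ball is Borel. Since $L^p(D)$ is separable, every open set is a countable union of such balls. Thus $F$ is Borel as a map into $L^p(D)$, and hence as a map into the metric subspace $\mathrm{Im}(F)$. On that subspace $S$ is continuous, so $\G=S\circ F$ is Borel.
\end{proof}

\subsection{Two Examples}
\label{ssec:ex}

These examples justify Remark \ref{rem}(c) and (a). In both, $D=\R/\mathbb{Z}$, the prior is \eqref{eq:prior} with periodic conditions, and $n=2$ with $c_1=0$.

\subsubsection*{The constant is sharp}
Take $\kappa_1=-1$, $\kappa_2=1$, $J=1$, $\Gamma=1$ and $\G(u,\tau)=F(u,\tau)(0)$. Then $M=1$, and $\G=\pm1$ with probability $1/2$ each. For $y'=-y$ we have $t=|y|$, $a/b=e^{\pm t}$ and $\|a\|=\|b\|$. Both inequalities in \eqref{eq:key} are then equalities, so that
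\[
\frac{\dH(\mu^y,\mu^{-y})}{2|y|}=\frac{\sqrt{1-1/\cosh y}}{2|y|}\longrightarrow\frac1{\sqrt8}\qquad\text{as }y\to0 .
\]
To obtain operators satisfying Assumptions \ref{ass}, let $S_\varepsilon(z)$ be the average of $z$ over $(-\varepsilon,\varepsilon)$. Then $|S_\varepsilon\circ F|\le1$, and $S_\varepsilon\circ F\to\G$ as $\varepsilon\to0$ wherever $u(0)\ne0$, hence almost surely. By dominated convergence the Hellinger distances converge too. No smaller constant is therefore valid for all the $S_\varepsilon$.

\subsubsection*{Measurability can fail when $p=\infty$}
We adapt Vitali's construction. Take $\kappa_1=0$ and $\kappa_2=1$, so that $F(u,\tau)$ is the indicator of $\{u\ge0\}$. Let $V\subset\R/\mathbb{Z}$ contain exactly one point of each coset of $\mathbb{Q}/\mathbb{Z}$, and write $m(z)=\int_D z(x)e^{2\pi ix}\,\dee x$. Set $S(z)=1$ if $m(z)\ne0$ and $\arg m(z)/(2\pi)\in V$, and $S(z)=0$ otherwise. Distinct elements of $\mathrm{Im}(F)$ are at $L^\infty$ distance $1$, so Assumptions \ref{ass} hold.

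The shift $u\mapsto u(\cdot-q)$ preserves $\mu_0$ and multiplies $m\circ F$ by $e^{2\pi iq}$. The shifts of $A=\{\G=1\}$ by $q\in\mathbb{Q}/\mathbb{Z}$ therefore partition the set $W=\{m\circ F\ne0\}$. If $A$ were measurable, these countably infinitely many sets would have equal measure, forcing $\mu_0(W)=0$.

However, given $\tau$, we may write $u(x)=\xi\cos2\pi x+v(x)$, with $\xi$ a nondegenerate Gaussian variable independent of the continuous field $v$. The event $\xi>2\|v\|_\infty$ thus has positive probability. On this event $F(u,\tau)$ equals $1$ where $\cos2\pi x\ge\frac12$, a set of length $\frac13$, and equals $0$ where $\cos2\pi x\le-\frac12$. The set where $-\frac12<\cos2\pi x<0$ has length $\frac16$, so
\[
\operatorname{Re}m(F(u,\tau))\ge\tfrac12\cdot\tfrac13-\tfrac12\cdot\tfrac16>0 .
\]
Hence $W$ contains a set of positive measure, and $\G$ is not measurable.

\end{document}
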